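# Optimal Labeling with Logarithmically Many Uncertainty Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

A dataset can be labeled without explicit label queries by asking which of two points is more likely to be positive and which is more uncertain. Cui and Sato introduced this model and labeled $n$ points with $O(n\log\log n)$ noisy uncertainty comparisons. They left open whether the linear factor can be removed for one of the oracles. We remove it and determine the query complexity of both oracles, including the leading constants. For error rate $\epsilon\ge 1/n$ and failure probability $\delta$, the optimal expected numbers of positivity and uncertainty comparisons are asymptotic, as $\epsilon,\delta\to0$, to

$$\frac{n\log(1/\epsilon)+\epsilon^{-1}\log(1/\delta)}{J(\epsilon_1)}\qquad\text{and}\qquad\frac{\log(1/\epsilon)}{I(\epsilon_2)}+\frac{2\log(1/\delta)}{J(\epsilon_2)}.$$

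Here $\epsilon_1,\epsilon_2$ are the noise rates, $I$ is the capacity of the binary symmetric channel, and $J$ is the divergence between its two output distributions. One algorithm attains both bounds. It also tolerates persistent adversarial errors whose rate is bounded between any two groups of $w$ points, down to the optimal error rate $\Theta(w/n)$.

## 1 Introduction

Annotators often find comparing two data points easier than labeling one. The *positivity comparison oracle* reports which of two points is more likely to be positive. It reveals the order of the data but not the position of the classification threshold, so most methods supplement it with explicit labels [2, 3, 4, 5].

Cui and Sato [1] replaced the labels by an *uncertainty comparison oracle*, which reports the point closer to the threshold. Their algorithm selects the $t$ most uncertain of the $n$ points and compares every other point with them. The selection takes $O(n\log\log n)$ uncertainty comparisons, and we know of no later improvement. Subsampling helps only so far, because a sample needs about $1/\epsilon$ points to contain one of the $\epsilon n$ most uncertain. This leads to our question:

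*How many comparisons of each kind does labeling require, and can both minima be reached at once?*

Our starting point is that uncertainty is unimodal along the positivity order. An uncertainty comparison between neighbors therefore points toward the threshold, which permits a binary search. Two obstacles remain. Sorting the data would exceed the optimal positivity budget, and the answer on a particular pair of neighbors may be permanently wrong. We order only small subsets, search over groups of points, and check all earlier decisions with one final verification.

This paper makes three contributions.

- We give an algorithm that uses $O(\log(1/\epsilon)+\log(1/\delta))$ uncertainty comparisons, regardless of $n$. Under independent noise it can label all points but one.
- We prove lower bounds that match the leading constants for both oracles. Each holds even if the other oracle is free and noiseless, so there is no first-order trade-off between them.
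- We obtain the same upper bounds under a weaker noise condition that covers persistent and adversarial errors.

## 2 Labeling with pairwise comparisons

This section sets up the model and describes the algorithm.

### 2.1 Preliminaries

Let $D$ be a set of $n\ge2$ points, and let $\eta(x)$ be the probability that $x$ is positive. The *score* of $x$ is $s(x)=\eta(x)-\frac12$, and its Bayes label is $h^*(x)=\operatorname{sign}s(x)$. The words "above", "below" and "lowest" refer to scores. We assume that the values $|s(x)|$ are nonzero and distinct, so that every comparison has a correct answer.

The goal is to mislabel at most $k=\epsilon n$ points with probability at least $1-\delta$, where $k\in\{1,\dots,n\}$ and $\delta\in(0,1)$. Logarithms are natural. We write $N=1/\epsilon$, $L=\log(1/\delta)$, and

$$\lambda(p)=\log\frac{1-p}{p},\qquad J(p)=(1-2p)\lambda(p),\qquad I(p)=\log2+p\log p+(1-p)\log(1-p).$$

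### 2.2 Two pairwise comparison oracles

**Positivity comparison oracle.** The correct answer to $O_1(x,y)$ is $\operatorname{sign}(s(x)-s(y))$.

**Uncertainty comparison oracle.** The correct answer to $O_2(x,y)$ is $\operatorname{sign}(|s(y)|-|s(x)|)$.

Each call $O_i(x,y)$ is wrong with an unknown probability $q_i(x,y)\in[0,1]$, independently of other calls. A call with $x=y$ returns $+1$, and we set $q_i(x,x)=0$. The bounds $\epsilon_1,\epsilon_2\in(0,\frac12)$ below are fixed and known.

**Condition 1 (Noise at resolution $w$).** For $i=1,2$ and all $U,V\subseteq D$ with $|U|,|V|\ge w$,

$$\frac1{|U||V|}\sum_{x\in U}\sum_{y\in V}q_i(x,y)\le\epsilon_i.$$

Here $w$ is a positive integer. The case $w=1$ contains the independent noise used in the proof in [1]. The case $w=n$ bounds only the overall error rate, as the conditions stated in [1] do. For larger $w$, an adversary may make individual pairs wrong on every call.

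### 2.3 Proposed labeling algorithm

Fix a small constant $a$ such that $1/a\ge100$ is an integer and $p_i=\epsilon_i+a<\frac12$. A *coin* is an oracle query whose arguments may be random. Each toss draws the arguments afresh and calls the oracle. A coin built on $O_i$ *leans to* $\sigma\in\{+,-\}$ if it shows $\sigma$ with probability at least $1-p_i$.

**Ordering.** A list of a set $S$ is *$v$-accurate* if, for every $r$, fewer than $v$ of its first $r$ entries lie outside the $r$ lowest points of $S$. Equivalently, fewer than $v$ of the later entries lie among those $r$ points. The routine $\mathrm{Order}(S,v,\beta)$ returns such a list with probability at least $1-\beta$ (Lemma 5).

**Block coins.** Cut a list into consecutive blocks $B_1,B_2,\dots$ of equal even size. The $i$-th *block coin* is $O_2(x,y)$, with $x$ uniform in the first half of $B_i$ and $y$ uniform in its second half.

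**Searching.** Given coins $1,\dots,m$ built on $O_2$, we add free coins that always show $-$ at indices $i\le0$ and $+$ at indices $i>m$. The routine $\mathrm{Search}$ returns an index $j\in\{0,\dots,m\}$ that estimates where the leaning changes (Lemma 7).

**Testing.** To *test* a coin built on $O_i$ *for $\sigma$*, toss it at most $t_i$ times. The test passes as soon as $\sigma$ has appeared $h_i$ more times than $-\sigma$.

The parameters are

$$\delta_0=a\delta,\quad M=\lceil 20N^{1/5}/a\rceil,\quad b=6k/a,\quad n_g=6kN^{1-g/5},\quad v_*=\lfloor a^2k/30\rfloor,\quad b_*=6v_*/a,$$

$$\ell=\log\frac Na+\frac{\log(1/\delta_0)}{(1-a)k},\qquad h_1=\Big\lceil\frac{\ell}{\lambda(p_1)}\Big\rceil,\qquad t_1=\Big\lceil\frac{2h_1}{1-2p_1}+\frac{8\ell}{(1-2p_1)^2}\Big\rceil,$$

$$h_2=\Big\lceil\frac{\log(1/\delta_0)}{\lambda(p_2)}\Big\rceil,\qquad t_2=\Big\lceil\frac{(1+a)h_2}{1-2p_2}+\frac{8\log(1/a)}{a^2(1-2p_2)^2}\Big\rceil.$$

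Finally, $t_0$ is the least odd integer that is at least $2\log(1/a)/(1-2p_1)^2$.

**Algorithm 1.** Repeat the following attempt with fresh randomness, and output the labels of the first accepted attempt. After $\lceil\log_2(1/\delta_0)\rceil$ rejections, output arbitrary labels.

1. **Screening.** Set $S=D$. For rounds $g=1,2,3,4$, as long as $|S|\ge Mb$:
   - Draw a uniform subset $R\subseteq S$ of size $Mb$. Cut $\mathrm{Order}(R,k,a)$ into blocks $B_1,\dots,B_M$ of size $b$. Run Search on the block coins to get $j$.
   - Define the *fences* $F^-=B_{j-1}$ and $F^+=B_{j+2}$, where an out-of-range block is empty. Let $c_x^\sigma$ be the coin $O_1(x,y)$ with $y$ uniform in $F^\sigma$.
   - For each $x\in S$, let $\sigma$ be the majority of $t_0$ tosses of $c_x^-$, or $+$ if $F^-$ is empty. Test $c_x^\sigma$ for $\sigma$. If this fails, test $c_x^{-\sigma}$ for $-\sigma$. A test with an empty fence fails at no cost. When a test passes, label $x$ with the tested sign and remove it from $S$.
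   - Reject if $|S|>n_g$.
2. **Final search.** Let $S^*$ be the union of $S$ and all fences. Label $S^*$ as follows, overwriting earlier labels.
   - If $v_*\ge1$, label $|S^*|\bmod b_*$ of the points arbitrarily. List the others by $\mathrm{Order}(\cdot,v_*,\delta_0)$ and cut them into blocks of size $b_*$. Run Search on the block coins to get $j$. Test coin $j-1$ for $-$ and coin $j+2$ for $+$. Label the first $j$ blocks $-$ and the remaining blocks $+$.
   - If $v_*=0$, let $z_1,\dots,z_m$ be $\mathrm{Order}(S^*,1,\delta_0)$. Run Search on the coins $O_2(z_i,z_{i+1})$, $1\le i<m$, to get $j$. Test coin $j$ for $-$ and coin $j+1$ for $+$. Label $z_1,\dots,z_j$ with $-$ and the remaining points with $+$.
3. **Verification.** Accept if both tests of Step 2 passed and every fence $F^\sigma$ has at most $2k$ points labeled $-\sigma$. Otherwise reject.

All five searches run at constant confidence. Only two tests on $O_2$ depend on $\delta$, and Step 3 transfers their guarantee to the fences.

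## 3 Theoretical analysis

Let $Q_i$ be the number of calls to $O_i$. We state the upper bound, the matching lower bounds, and a consequence for persistent noise.

### 3.1 Analysis of the proposed labeling algorithm

**Theorem 1 (Error rate and query complexity).** For every $\alpha\in(0,1)$ there are constants $a$ and $K$, depending only on $\alpha,\epsilon_1,\epsilon_2$, with the following property. Suppose Condition 1 holds and $\epsilon n\ge K(w-1)$. Then Algorithm 1 mislabels at most $\epsilon n$ points with probability at least $1-\delta$, and

$$\mathbb E Q_1\le(1+\alpha)\frac{n\log N+NL}{J(\epsilon_1)}+K(n+L),\qquad \mathbb E Q_2\le(1+\alpha)\Big(\frac{\log N}{I(\epsilon_2)}+\frac{2L}{J(\epsilon_2)}\Big)+K.$$

For $w=1$, every $\epsilon n\ge1$ is allowed and the algorithm can be run in polynomial time.

Appendix A contains the proof. The terms involving $K$ are of lower order as $\epsilon\to0$. For fixed $\delta$, the proof also gives $Q_1=O(n\log(e/\epsilon))$ and $Q_2=O(\log(e/\epsilon))$ on every run.

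The following table compares the guarantees for $w=1$ and fixed $\delta$.

| | Smallest error rate | Calls to $O_1$ | Calls to $O_2$ |
|---|---|---|---|
| Cui and Sato [1, Theorem 2] | $\Theta(\log n/n)$ | $O(n\log n)$ | $O(n\log\log n)$ |
| Theorem 1 | $1/n$ | $(1+o(1))\,n\log(1/\epsilon)/J(\epsilon_1)$ | $(1+o(1))\log(1/\epsilon)/I(\epsilon_2)$ |

The statement in [1] lists $O(n)$ calls to $O_1$, which corresponds to a constant $t$. However, the success probability proved there is at most $\exp\big(-(n-t)e^{-2t(1/2-\epsilon_1)^2}\big)$. Keeping it away from zero requires $t=\Omega(\log n)$, which the table reflects.

### 3.2 Analysis of optimality

**Theorem 2 (Query lower bounds).** Suppose each call to $O_i$ on distinct points is wrong independently with probability exactly $\epsilon_i$, and let $\delta\le1/4$. Consider any algorithm that, for all scores, halts almost surely and mislabels at most $\epsilon n$ points with probability at least $1-\delta$. Then

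$$\sup_s\mathbb E Q_1\ge(1-\delta-o(1))\frac{n\log N+NL}{J(\epsilon_1)},\qquad \sup_s\mathbb E Q_2\ge(1-\delta-o(1))\Big(\frac{\log N}{I(\epsilon_2)}+\frac{2L}{J(\epsilon_2)}\Big).$$

Here $o(1)\to0$ as $\epsilon\to0$, uniformly in $n$ and $\delta$. Each bound also holds when the other oracle is noiseless.

**Theorem 3 (Error floor).** Let $k\ge0$ satisfy $2k+1\le n$ and $2k(2k+1)\le\epsilon_1w^2$. Under Condition 1, no algorithm can guarantee at most $k$ mistakes with probability above $1/2$, whatever its budget.

Both are proved in Appendix B. By Theorem 3, one mistake must always be allowed, and the requirement $\epsilon n=\Omega(w)$ in Theorem 1 is necessary. The case $w=n$ shows that a bound on the overall noise rate alone cannot give arbitrarily small error.

### 3.3 Analysis under persistent noise

**Corollary 4 (No repeated questions).** Suppose all answers of $O_i$ are fixed in advance, each wrong with probability at most $\epsilon_i$, independently across unordered pairs. For every $\alpha\in(0,1)$ there is a $K$ such that, whenever $\epsilon n\ge K(\log n+\sqrt L)$, the error and query bounds of Theorem 1 are attained without asking any question twice.

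The proof is in Appendix C. An algorithm for this model can be run on independent noise by storing answers, so Theorem 2 applies to it. In this range, persistence therefore has no first-order cost in queries.

## 4 Related work

**Active learning with comparisons.** The closest work is [1], which introduced the problem. Xu et al. [2] sort the data and then run a binary search over groups using explicit labels. We borrow this outline. They also prove a square-root limit on accuracy under adversarial comparison noise, analogous to Theorem 3 with $w=n$. Kane et al. [3] and Hopkins et al. [4] combine comparisons with labels and exploit the geometry of halfspaces. Zeng and Shen [5] filter points against two sampled instances that bracket the threshold, again using labels. Such bracketing goes back to Floyd and Rivest [9].

**Noisy search.** Locating the peak of a unimodal function by comparisons is classical [16], as are our sequential tests [10]. Burnashev and Zigangirov [8] showed that noisy binary search can run at channel capacity. Gu and Xu [6] found its sharp two-term complexity on a given sorted list. Our expression for $Q_2$ has the same form, and we use their strategy of guessing and then verifying. Our lower bound for $Q_2$ embeds their problem and adapts their argument. Lemma 7 adapts an argument of Gretta and Price [7] to coins whose biases need not be monotone. What is new here is reaching this rate with no labels and no given order, under Condition 1, together with the optimal $Q_1$.

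**Noisy sorting and selection.** Persistent random errors have been studied for sorting [11, 12], and Lemma 5 follows the idea in [11] of choosing an order that fits the answers. Braverman, Mao and Weinberg [13] treat approximate partition at a known rank. Gu, Li and Xu [14] obtain sharp constants for threshold functions and counting with noisy bits. Our bound for $Q_1$ concerns recovering all bits up to $k$ mistakes, jointly in $n$, $k$ and $\delta$.

## 5 Conclusion

We determined the first-order query complexity of labeling from positivity and uncertainty comparisons, and showed that one algorithm is optimal for both oracles. The results are theoretical, and we have not optimized the large constant $K$. For $w>1$, including Corollary 4, our ordering routine uses exhaustive search. Making it computationally efficient and adapting to unknown noise rates remain open.

## A Proof of Theorem 1

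Constants in $O(\cdot)$ depend only on $a,\epsilon_1,\epsilon_2$.

### A.1 The subroutines

**Lemma 5 (Order).** Let $v\ge w$ be an integer, $|S|=m$ and $\rho=m/v$. With $O(\rho^4(v+\log(1/\beta)))$ calls to $O_1$, one can produce a list of $S$ that is $v$-accurate with probability at least $1-\beta$. For $w=1$, this can be done in polynomial time.

*Proof.* If $\rho<2$, every list is $v$-accurate. Assume $\rho\ge2$.

*General $w$.* Query $T$ independent uniform pairs from $S\times S$. For disjoint $v$-sets $U,V$, say that $V$ *beats* $U$ if strictly more than half of the answers between them place the point of $V$ higher.

Suppose $V$ lies wholly above $U$. Let $X=1$ for a correct answer between these sets, $X=-1$ for a wrong one, and $X=0$ for any other query. A query falls between the sets with probability $2/\rho^2$, and it is then wrong with probability at most $\epsilon_1$. Hence

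$$\mathbb E e^{-\lambda(\epsilon_1)X/2}\le1-2c/\rho^2,\qquad c=1-2\sqrt{\epsilon_1(1-\epsilon_1)}>0.$$

So $V$ fails to beat $U$ with probability at most $e^{-2cT/\rho^2}$. There are at most $(e\rho)^{2v}$ pairs $(U,V)$. Take $T=\lceil\rho^2(2v\log(e\rho)+\log(1/\beta))/(2c)\rceil$. Then, with probability at least $1-\beta$, every $v$-set beats every $v$-set wholly below it.

Return a list in which every $v$-set beats every $v$-set listed wholly before it, or any list if there is none. On the event above, the true order qualifies. If the returned list violated accuracy at some $r$, then $v$ entries after position $r$ would lie wholly below $v$ of the first $r$ entries. These two sets would beat each other, which is impossible.

*The case $w=1$.* A majority of $O(\log\rho)$ calls decides any comparison with error at most $1/(8\rho)$. Compare each $x$ in this way with $T$ independent uniform points of $S$. Estimate its rank as $m$ times the fraction judged to be at or below $x$, and sort by the estimates.

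Each estimate has bias at most $v/8$. Call $x$ *bad* if its estimate is off by more than $v/4$. By Hoeffding's inequality, this has probability at most

$$2e^{-T/(32\rho^2)}\le\pi:=\beta^{2/v}/(2e\rho)$$

for a suitable $T=O(\rho^2(\log\rho+\log(1/\beta)/v))$. These events are independent. With $u=\lceil v/2\rceil$, the probability of at least $u$ bad points is at most $(em\pi/u)^u\le\beta$.

Suppose fewer than $v/2$ points are bad and accuracy fails at $r$. More than $v/2$ of the first $r$ entries are not bad and have rank above $r$. One of them has rank above $r+v/2$, and so its estimate exceeds $r+v/4$. Some later entry is not bad and has rank at most $r$, and so its estimate is at most $r+v/4$. This contradicts the sorting. The cost $O(mT\log\rho)$ is within the stated bound. ∎

**Lemma 6 (Block coins).** Let $v\ge w$, and cut a $v$-accurate list into $m$ blocks of size $d=6v/a$. Suppose the list contains $r$ negative points, and choose $\theta\in\{1,\dots,m\}$ with $(\theta-1)d\le r\le\theta d$. For $i<\theta$, block $i$ has fewer than $v$ positive points and its coin leans to $-$. For $i>\theta$, the same holds with the signs reversed.

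*Proof.* Let $i<\theta$. The other case is symmetric. Accuracy at $r$ gives the first claim. Thus the drawn pair $(x,y)$ contains a positive point with probability at most $2v/d$.

Let $r'$ be the position that ends the first half of the block. By accuracy at $r'$, except with probability $4v/d$, the point $x$ is among the $r'$ lowest and $y$ is not. So, except with probability $6v/d=a$, we have $s(x)<s(y)<0$ and the correct answer is $-$. Both halves have at least $w$ points, so the oracle errs with probability at most $\epsilon_2$. A union bound finishes the proof. ∎

**Lemma 7 (Search).** Suppose that, for some $\theta\in\{1,\dots,m\}$, the coins before $\theta$ lean to $-$ and those after $\theta$ lean to $+$. With probability at least $1-a$, Search returns $j$ such that coin $j$ does not lean to $+$ and coin $j+1$ does not lean to $-$. In particular, $j\le\theta\le j+1$. On any coins, it makes at most $(1+a)\log m/I(p_2)+O(1)$ tosses.

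*Proof.* Write $p,\lambda,I$ for $p_2,\lambda(p_2),I(p_2)$. Give each index weight $1/m$, and perform $T=\lceil(1+a)\log m/I\rceil+T_0$ steps, where $T_0$ is a constant.

In each step, toss the coin at a weighted median $i$. The *indicated* indices are those smaller than $i$ after a $+$, and those larger than $i$ after a $-$. Multiply their weights by $2(1-p)$ and all other weights by $2p$. The indicated indices carry at most half of the weight, so the total never increases.

Let $Y_u$ be the logarithm of the factor applied to $\theta$ in step $u$. Then $\sum_uY_u\le\log m$, and each $Y_u$ lies in an interval of length $\lambda$. If $i\ne\theta$, its conditional mean is at least $I$. If $i=\theta$, it equals $\log(2p)\ge I-\lambda$. Let $T_\theta$ count the tosses of coin $\theta$. By the Azuma–Hoeffding inequality, with probability at least $1-a/2$,

$$\lambda T_\theta\ge TI-\log m-\lambda\sqrt{T\log(2/a)/2}\ge aTI/4.$$

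The last step uses $TI-\log m\ge aTI/2$ and a large enough $T_0$.

At most $4\lambda/(aI)=O(1)$ coins are tossed at least $aTI/(4\lambda)$ times. Toss each of them and its two neighbors a further constant number of times. With probability at least $1-a/2$, every examined coin that leans shows its leaning as the majority. Return any $j$ such that coins $j$ and $j+1$ were examined and have majorities $-$ and $+$, or return $0$ if there is none.

On both good events, coins $\theta-1,\theta,\theta+1$ are examined, and the outer two have majorities $-$ and $+$. So such a $j$ exists, and every such $j$ has the claimed property. ∎

**Lemma 8 (Tests).** Consider a test for $\sigma$.

1. If the coin leans to $-\sigma$, the test passes with probability at most $e^{-\ell}$ for $O_1$, and at most $\delta_0$ for $O_2$.
2. If the coin leans to $\sigma$, the test fails with probability at most $e^{-\ell}$ for $O_1$, and at most $a$ for $O_2$. Its expected length is at most $h_i/(1-2p_i)$.

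*Proof.* Let $\Sigma_u$ be the lead of $\sigma$ after $u$ tosses. In case 1, $e^{\lambda(p_i)\Sigma_u}$ is a nonnegative supermartingale. So the lead reaches $h_i$ with probability at most $e^{-\lambda(p_i)h_i}$.

In case 2, the drift is at least $\mu=1-2p_i$, and Wald's identity bounds the expected length. Put $\kappa=1$ for $O_1$ and $\kappa=a$ for $O_2$. Since $\mu t_i\ge(1+\kappa)h_i$, we have $\mu t_i-h_i\ge\kappa\mu t_i/2$. Hoeffding's inequality bounds the failure probability by $e^{-\kappa^2\mu^2t_i/8}$, and the choice of $t_i$ gives the claim. ∎

### A.2 Two consequences

Take $K\ge60/a^2$. The hypothesis $k\ge K(w-1)$ then leaves two cases: either $v_*\ge w$, or $v_*=0$ and $w=1$. In both, $k\ge w$. Set $E_*=3b_*+2v_*$ in the first case and $E_*=1$ in the second. With $k'=\lceil(1-a)k\rceil$, we have

$$E_*+8(w-1)+(k'-1)\le k.\tag{1}$$

In the first case, this follows from $E_*+8(w-1)\le28v_*/a\le ak$. In the second it is immediate. In particular, $E_*\le k$.

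**Claim A.** *Suppose the list in Step 2 has the requested accuracy.*

1. *If neither tested coin leans against the sign it is tested for, then Step 2 mislabels at most $E_*$ points.*
2. *Lemma 7 applies. If Search succeeds, both tested coins lean to the signs they are tested for.*

*Proof.* Let $v_*\ge1$, and take $r,\theta$ from Lemma 6. The hypothesis of part 1 gives $j-1\le\theta\le j+2$, so $|jb_*-r|\le2b_*$. Cutting the list at $r$ makes fewer than $2v_*$ mistakes. Moving the cut adds at most $2b_*$, and the arbitrary labels add fewer than $b_*$. Part 2 follows from $j\le\theta\le j+1$.

Let $v_*=0$. The list is exactly sorted and $w=1$. Coin $i$ leans to its correct answer $\operatorname{sign}(s(z_i)+s(z_{i+1}))$, which is nondecreasing in $i$. Since every coin leans one way or the other, part 2 follows. In part 1, coin $j$ leans to $-$ and coin $j+1$ leans to $+$. Hence $z_1,\dots,z_j$ are negative and $z_{j+2},\dots,z_m$ are positive. Only $z_{j+1}$ can be mislabeled. ∎

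Call $x$ *exceptional* for a nonempty fence $F$ if the average of $q_1(x,y)$ over $y\in F$ exceeds $\epsilon_1$.

**Claim B.** *Each fence has at most $w-1$ exceptional points. If $x$ is not exceptional for $F$ and lies strictly above all but at most $3k$ points of $F$, then its coin against $F$ leans to $+$. The same holds with "below" and $-$.*

*Proof.* A set $U$ of $w$ exceptional points would violate Condition 1 with $V=F$. The second statement holds because $\epsilon_1+3k/b\le p_1$. ∎

### A.3 Accepted attempts are rarely wrong

Call a fence $F^\sigma$ *sound* if at most $3k$ of its points have true label $-\sigma$. Call a test of $c_x^\sigma$ *false* if $F^\sigma$ is nonempty and sound, $x$ is not exceptional for it, and $h^*(x)=-\sigma$. Whether a test is false is determined before it starts.

By Claim B and Lemma 8, a false test passes with conditional probability at most $e^{-\ell}$. There is at most one false test for each point and round. So the number $Z$ of false tests that pass satisfies

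$$\Pr[Z\ge k']\le\binom{4n}{k'}e^{-\ell k'}\le(8eNe^{-\ell})^{k'}\le\delta_0.$$

Except with probability $3\delta_0$, the list in Step 2 is accurate and neither of its tests passes on a coin leaning the opposite way. Suppose this holds, $Z<k'$, and the attempt is accepted.

By Claim A, at most $E_*\le k$ points of $S^*$ are mislabeled. Since $S^*$ contains the fences, Step 3 implies that every fence is sound. Each mistake outside $S^*$ is then either exceptional for one of the at most eight fences or counted by $Z$. By (1), there are at most $k$ mistakes in total. Therefore

$$\Pr[\text{an attempt is accepted with more than }k\text{ mistakes}]\le4\delta_0.\tag{2}$$

### A.4 Attempts are rarely rejected

Condition on the past at the start of round $g$, when $|S|\le n_{g-1}$. Let $W$ consist of those $x\in S$ for which at most $4b$ points of $R$ have scores between $0$ and $s(x)$, inclusive.

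In any fixed enumeration of $S$, the $(4b+1)$-th sampled point has expected position

$$\frac{(4b+1)(|S|+1)}{Mb+1}\le\frac{5|S|}M.$$

Apply this to an enumeration that begins with the negative points in decreasing order, and to one that begins with the positive points in increasing order. We get $\mathbb E|W|\le10|S|/M\le an_g/2$.

Call the round *good* if its list is $k$-accurate, Search succeeds, and $|W|\le n_g/2$. By Lemmas 5–7 and Markov's inequality, this has probability at least $1-3a$. In a good round, each fence $F^\sigma$ has fewer than $k$ points of true label $-\sigma$. Also, the number $r$ of negative points in $R$ satisfies $(j-1)b\le r\le(j+1)b$.

Call $x\in S\setminus W$ *easy* if it is exceptional for neither fence. In a good round there are two cases for an easy point.

- Suppose $x$ is negative. Then $r>4b$, so $F^-$ is nonempty. At most $r-4b\le(j-2)b$ points of $R$ lie at or below $x$. By accuracy at $(j-2)b$, fewer than $k$ of them belong to $F^-$. Thus $c_x^-$ leans to $-$.
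- Suppose $x$ is positive. At least $r+4b\ge(j+2)b$ points of $R$ lie strictly below $x$, so $F^+$ is nonempty. By accuracy at $(j+2)b$, fewer than $k$ points of $F^-\cup F^+$ lie at or above $x$. Thus $c_x^+$ leans to $+$, and so does $c_x^-$ when it is defined.

Hence the preliminary vote of an easy point is correct with probability at least $1-a$, by Hoeffding's inequality. The test for its true label fails with probability at most $e^{-\ell}\le a/N$.

The expected number of easy points left in $S$ is therefore at most $ak$. With probability at least $1-a$, at most $k$ are left, and the round ends with

$$|S|\le n_g/2+2(w-1)+k\le n_g.$$

So, except with probability $16a$, all executed rounds are good and none rejects. Except with a further probability $\delta_0+3a\le4a$, the ordering, the search and both tests in Step 2 succeed. Claim A then gives at most $k$ mistakes on $S^*$, so every fence passes Step 3. Therefore

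$$\Pr[\text{an attempt is accepted}]\ge1-20a.\tag{3}$$

The attempts are independent and identically distributed, and their expected number is at most $1/(1-20a)\le5/4$. All are rejected with probability at most $\delta_0$. Together with (2), this bounds the failure probability by $6\delta_0\le\delta$.

### A.5 Query complexity

Whenever Step 2 is reached, $|S^*|\le\max(n_4,Mb)+8b=O(kN^{1/5})$. Also $\max(v_*,1)\ge a^2k/60$. So every search has $O(N^{1/5})$ coins, and every call to Order has $\rho=O(N^{1/5})$.

*Calls to $O_2$.* An attempt runs at most five searches and two tests. It therefore makes at most

$$(1+a)\Big(\frac{\log N}{I(p_2)}+\frac{2L}{J(p_2)}\Big)+O(1)\tag{4}$$

calls.

*Calls to $O_1$.* By Lemma 5, ordering costs $O(N^{4/5}(k+L))=O(n+N^{4/5}L)$. Screening one point in one round costs at most $t_0+2t_1$, so rounds 2 to 4 cost $O(n_1\ell)$.

In a good first round, at most $n_1$ points are not easy. An easy point runs the test for the wrong sign with probability at most $a+e^{-\ell}\le2a$. By Lemma 8, its expected cost is at most $\ell/J(p_1)+2at_1+O(1)$. The first round fails to be good with probability at most $3a$, which adds at most $6at_1n+O(n)$ to the expectation.

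We have $t_1\le c_a\ell$ for a constant $c_a$ that stays bounded as $a\to0$. Moreover,

$$n\ell\le\frac{n\log N+NL}{1-a}+O(n),\qquad n_1\ell=6N^{-1/5}n\ell=O(n+N^{4/5}L).$$

Any term $O(N^{4/5}L)$ is at most $aNL+O(L)$. So an attempt makes in expectation at most

$$\Big(\frac{1/J(p_1)+8ac_a}{1-a}+a\Big)(n\log N+NL)+O(n+L)\tag{5}$$

calls.

By Wald's identity and (3), the total expected costs are at most (4) and (5) divided by $1-20a$. As $a\to0$, the leading coefficients converge to $1/I(\epsilon_2)$, $2/J(\epsilon_2)$ and $1/J(\epsilon_1)$. Choosing $a$ small and then $K$ large proves the query bounds. Every step other than Order takes polynomial time, so Lemma 5 gives the running-time claim.

Finally, whatever the oracles answer, there are $O(1+L)$ attempts. Each obeys (4) and makes $O(n\log(eN)+NL)$ calls to $O_1$. This gives the bounds on every run stated in Section 3.1. ∎

## B Proofs of Theorems 2 and 3

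Let $\mathrm{kl}$ denote the binary relative entropy. We use the standard change-of-measure inequality [15, Lemma 1] in the following form. Suppose two score assignments have the same correct answers except on some queries to $O_i$, and let $T$ count the calls to those queries. If $P$ and $P'$ are the laws of the two runs, then every event $\mathcal E$ determined by the run satisfies

$$J(\epsilon_i)\,\mathbb E_PT\ge\mathrm{kl}(P(\mathcal E),P'(\mathcal E)).\tag{6}$$

By joint convexity of $\mathrm{kl}$, this remains true when the pair of assignments is random and $\mathcal E$ may depend on the pair.

### B.1 Positivity comparisons

Let $s(x_i)=\tau_i\,i/(4n)$ with $\tau\in\{\pm1\}^n$. The answers of $O_2$ do not depend on $\tau$. The correct answer to $O_1(x_i,x_j)$ depends only on $\tau_{\max(i,j)}$, and we charge the call to that index. In particular, no answer depends on $\tau_1$.

Let $\bar Q$ be the expectation of $Q_1$ under uniform signs, and let $X\subseteq\{2,\dots,n\}$ be the set of mislabeled indices other than $1$. Given $X$, index $1$ is mislabeled with probability $1/2$. Hence

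$$\Pr[|X|>k]\le\delta,\qquad\Pr[|X|\ge k]\le2\delta.$$

Draw a uniform $\tau$ and an independent uniform $k$-subset $A\subseteq\{2,\dots,n\}$. Under $P'$, run the algorithm on $\tau$. Under $P$, run it on $\tau$ with the signs in $A$ reversed. In both cases the signs actually used are uniform, and they and the run are jointly independent of $A$. Thus $\mathbb E_PT=k\bar Q/(n-1)$ in (6).

Let $G$ be the set of indices $i\ge2$ where the output differs from $\tau_i$. Assume $N\ge4$, put $\xi=N^{-1/2}$, and define

$$\mathcal E=\{k\le|G|\le2k\ \text{ and }\ |A\cap G|\ge(1-\xi)k\}.$$

Under $P$, we have $G=X\triangle A$. Given $X$, the mean of $|A\cap X|$ is $k|X|/(n-1)\le2\xi^2|X|$. So $|A\cap X|\le\xi|X|$ except with probability $2\xi$. If also $|X|\le k$, then $|G|=k+|X|-2|A\cap X|$ lies in $[k,2k]$, and $|A\cap G|\ge(1-\xi)k$. Hence $P(\mathcal E)\ge1-\delta-2\xi$.

Under $P'$, we have $G=X$, which is independent of $A$. Given $G$ with $|G|\le2k$, any $u$ specified draws of $A$ all land in $G$ with probability at most $(2k/(n-1))^u\le(4/N)^u$. Take $u=\lceil(1-\xi)k\rceil$. A union bound over at most $2^k$ choices of draws gives

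$$P'(\mathcal E)\le2\delta\cdot8^kN^{-(1-\xi)k}.$$

Since $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$, inequality (6) yields, for large $N$,

$$\frac{kJ(\epsilon_1)}{n-1}\bar Q\ge(1-\delta-2\xi)\big(L+(1-\xi)k\log N-k\log16\big)-\log2.$$

As $n=kN\ge N$, the first bound of Theorem 2 follows.

### B.2 Uncertainty comparisons

Put $m=\lfloor n/(2k+1)\rfloor-1\ge N/3-2$. For $\theta\in\{0,\dots,m+1\}$, let

$$c_\theta=(2k+1)\theta+\tfrac14,\qquad s(x_i)=\frac{i-c_\theta}{4n}.$$

The answers of $O_1$ do not depend on $\theta$. For $i<j$, the correct answer to $O_2(x_i,x_j)$ is the sign of $(i+j)/2-c_\theta$. Different values of $\theta$ give labelings at distance at least $2k+1$. So the labeling nearest to the output gives an estimate $\hat\theta$ that equals $\theta$ with probability at least $1-\delta$.

Draw $\theta$ uniformly from $\{1,\dots,m\}$. A call to $O_2$ is *near* $\theta$ if its midpoint $(i+j)/2$ lies in $(c_{\theta-1},c_{\theta+1})$, and *far* otherwise.

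*Near calls.* Apply (6) to $\theta$ and each of $\theta\pm1$, with $\mathcal E=\{\hat\theta=\theta\}$. The two sets of distinguishing queries are disjoint and consist of near calls. So the expected number of near calls is at least

$$\frac{2\,\mathrm{kl}(1-\delta,\delta)}{J(\epsilon_2)}\ge\frac{2(L-2)}{J(\epsilon_2)}.$$

*Far calls.* Fix $\zeta\in(0,1)$ and let $t=\lfloor(1-\zeta)\log m/I(\epsilon_2)\rfloor$. Condition on the algorithm's randomness and the noise of $O_1$. Stop the run after $t$ calls to $O_2$, padding with dummy calls if it halts earlier.

Let $\Lambda$ contain every value that one of these calls is near, together with $\hat\theta$ if the run halted earlier. This set is determined by the $t$ answers, and $|\Lambda|\le2t+1$.

By Hoeffding's inequality, at least $\epsilon_2t-t^{2/3}$ answers are wrong, except with probability $e^{-2t^{1/3}}$. Given $\theta$, an answer string with at least that many errors has probability at most $2^{-t}\exp(tI(\epsilon_2)+\lambda(\epsilon_2)t^{2/3})$. Summing over the $2^t$ strings and the members of $\Lambda$ gives

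$$\Pr[\theta\in\Lambda]\le e^{-2t^{1/3}}+\frac{2t+1}{m}\exp\big(tI(\epsilon_2)+\lambda(\epsilon_2)t^{2/3}\big)=o(1).$$

If $\theta\notin\Lambda$, then either $\hat\theta\ne\theta$ or the algorithm makes at least $t$ far calls. So the expected number of far calls is at least $(1-\delta-o(1))t$.

Adding the two counts and letting $\zeta\to0$ proves the second bound. In both constructions the other oracle carries no information about the unknown parameter, so it may be noiseless. This completes the proof of Theorem 2. ∎

### B.3 The error floor

Take an instance with positive scores and noiseless oracles. Form a second instance by negating the $2k+1$ smallest scores while keeping the same oracle answers.

In the second instance, $O_2$ is always correct, and $O_1$ is wrong only on the $2k(2k+1)\le\epsilon_1w^2$ ordered pairs of negated points. Both instances therefore satisfy Condition 1. The output has the same distribution on both, and no labeling is within distance $k$ of both true labelings. So the success probability is at most $1/2$ on one of them. ∎

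## C Proof of Corollary 4

Choose $\zeta>0$ so that $\epsilon_i+\zeta<\frac12$ and replacing $\epsilon_i$ by $\epsilon_i+\zeta$ increases $1/I$ and $1/J$ by a factor of at most $1+\alpha/3$.

Fix two $w$-sets $U,V$. The number of wrong answers of $O_i$ on $U\times V$ is a sum of at most $w^2$ independent variables in $[0,2]$, one for each unordered pair. Its mean is at most $\epsilon_iw^2$. By Hoeffding's inequality, it exceeds $(\epsilon_i+\zeta)w^2$ with probability at most $e^{-\zeta^2w^2/2}$.

Take $w=\lceil K_1(\log n+\sqrt L)\rceil$ with $K_1$ large enough that

$$2n^{2w}e^{-\zeta^2w^2/2}\le(\delta/n)^3.$$

Outside an event of this probability, the bound holds for both oracles and all pairs of $w$-sets. It extends to larger sets by averaging. The fixed answers then satisfy Condition 1 with rates $\epsilon_i+\zeta$ and with $q_i(x,y)\in\{0,1\}$.

Condition on such answers, and apply Theorem 1 with these rates, $\alpha/3$ and $\delta/2$. Its hypothesis on $\epsilon n$ holds once $K$ is large, and $(1+\alpha/3)^2\le1+\alpha$. The total failure probability is at most $\delta/2+(\delta/n)^3\le\delta$.

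On the excluded event, the last paragraph of Appendix A bounds the number of calls by $O(n(1+L)(\log n+L))$. That event therefore adds $O(1)$ to each expectation. Storing the answers ensures that no question is asked twice. ∎
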